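# What Does Non-Negative Matrix Factorization Find When There Are Fewer Generators than Parts?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-negative matrix factorization of a factorial image library when the rank is too small for an exact fit. The library shows $P\ge2$ limbs in all combinations of $A\ge2$ positions, its $AP$ parts are disjoint and equally bright, and the factorization has $r<AP$ generators. One might expect each generator of the best fit to be a blurred limb. We show that for the Kullback–Leibler objective of Lee and Seung this never happens. For $40P\le r<AP$ we determine all global minimizers. They divide the parts into $r$ classes of nearly equal size, each spread as evenly as possible over *different* limbs, and superpose the parts in each class. In this range no generator is a true part once $r\le AP/2$, and at $r=A$ every generator is a complete image from the library. The constant 40 cannot be replaced by any number below 3. For parts of equal Euclidean norm we also give weaker results on least squares.

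## 1 Introduction

Lee and Seung [8] put forward non-negative matrix factorization (NMF) as a method which learns the parts of objects, where other methods learn 'holistic' prototypes. Donoho and Stodden [3] gave this claim a test bed: libraries, such as their `Swimmer`, in which $P$ limbs run through all combinations of $A$ positions. They asked when a factorization with $AP$ generators must return the $AP$ limb positions.

Later work has refined the conditions for uniqueness [5], [7], and has pointed out that at least three positions per limb are needed [11]. These results concern exact factorizations. But a limb has many positions, and a user of NMF will seldom supply a generator for each. Smaller ranks have been tried numerically on the `Swimmer` [10], but we know of no theory for two questions:

- With too few generators to list the positions, does NMF at least find the *limbs*?

- If not, what exactly is the best factorization?

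We answer the first question for libraries with disjoint, equally bright parts, and the answer is no. For the Kullback–Leibler (KL) objective used in [8], and any $r<AP$, an optimal factorization must mix limbs. We answer the second question for the same libraries and objective when $40P\le r<AP$. Each optimal generator is then a superposition of parts drawn as evenly as possible from the different limbs. When $r=A$, the generators are whole figures.

The cause is the 'exclusion principle' by which [3] distinguishes these libraries from independent components models. Two positions of one limb never occur together, so a generator containing both is always half wrong. Positions of two different limbs sometimes do occur together. The harder task is to show that no softer sharing of parts among generators can do better.

The closest precedent we know for such an exact solution is that of the '100 Swiss Francs problem' by Zhu, Jiang and Gao [12]. They proved that a balanced block matrix is the best rank-two KL approximation to a particular $4\times4$ table, and conjectured an extension to larger tables. Their method, an analysis of the critical equations, is different from ours. Chanin, Dulka and Garriga-Alonso [1] observed that narrow sparse autoencoders mix correlated features, while independent features stay unmixed in their toy models. In our setting NMF prefers to mix the independent ones.

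## 2 NMF with Too Few Generators

Let $P,A\ge2$ and $V=\{1,\dots,P\}\times\{1,\dots,A\}$. For $v=(q,a)\in V$, the *part* $\psi_v\in\mathbf R^p_+$ is the picture of limb $q$ in position $a$. A *pose* is a set $S\subset V$ with one element from each limb. Throughout, the library obeys two rules.

**[D1]** *Disjoint, Equally Bright Parts.* The $\psi_v$ have disjoint supports, and the entries of each sum to 1.

**[D2]** *All Poses.* The rows of the data matrix $X$ are the $A^P$ images $\mathbf x^S=\sum_{v\in S}\psi_v$.

Such a library is a Separable Factorial Articulation Family in the sense of [3], up to the scaling of the parts. An invariant torso will be added in Section 7.

A *factorization* is a pair of non-negative matrices $W$, $H$. The rows $H_1,\dots,H_r$ of $H$ are its *generators*, and it approximates $\mathbf x^S$ by $\mathbf y^S=\sum_jW_{Sj}H_j$. Write $E$ for the average over all poses. Under $E$ the limbs are independent and each is uniform on its $A$ positions. The two objectives of Lee and Seung [8], [9] are

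$$L=E\sum_{k=1}^p\Big(\mathbf x^S_k\log\frac{\mathbf x^S_k}{\mathbf y^S_k}-\mathbf x^S_k+\mathbf y^S_k\Big),\qquad Q=E\|\mathbf x^S-\mathbf y^S\|^2 .$$

Logarithms are natural, and terms of the form $0\log(\cdot)$ are zero.

For $L$, the shapes of the parts play no role. Let $h_{jv}$ be the total intensity of $H_j$ on the support of $\psi_v$, and put $y_{Sv}=\sum_jW_{Sj}h_{jv}$.

**Lemma 1.** *Every factorization satisfies*

$$L\ \ge\ E\Big[\sum_{v\in V}y_{Sv}-\sum_{v\in S}(1+\log y_{Sv})\Big]. \tag{1}$$

*When $L$ is finite, equality holds exactly if each $\mathbf y^S$ vanishes off the parts and is proportional to $\psi_v$ on the support of $\psi_v$ for each $v\in S$.*

**Proof.** For $v\in S$, Jensen's inequality gives $\sum_k\psi_v(k)\log(\psi_v(k)/\mathbf y^S_k)\ge-\log y_{Sv}$, with equality exactly in the proportional case. A pixel outside all parts contributes $\mathbf y^S_k\ge0$. QED

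## 3 Partition Factorizations

A simple way to save generators is to let several parts share one. For $G\subset V$ put $n_G=n_G(S)=|G\cap S|$.

**Definition.** *The* **partition factorization** *given by a partition of $V$ into non-empty classes $G_1,\dots,G_r$ is*

$$H_j=\frac1{|G_j|}\sum_{v\in G_j}\psi_v,\qquad W_{Sj}=n_{G_j}(S).$$

Here $y_{Sv}=n_{G_j}/|G_j|$ for $v\in G_j$, and equality holds in (1). Since $En_G=|G|/A$, we get

$$L=\sum_jc(G_j),\qquad c(G)=\frac{|G|}A\log|G|-E\,[n_G\log n_G]. \tag{2}$$

The first term of $c(G)$ is the cost of sharing. The second is a rebate for poses which contain several members of $G$. The rebate is zero if $G$ lies within one limb, and positive otherwise.

**Definition.** *A set $G\subset V$ is* **evenly spread** *if the numbers of its elements in any two limbs differ by at most one.*

The next lemma is a case of Hoeffding's comparison of sums of independent trials [6].

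**Lemma 2.** *Among sets of size $m$, the cost $c(G)$ takes its least value $c_m$ exactly on the evenly spread sets.*

**Proof.** If $G$ has $t_q$ elements in limb $q$, then $n_G$ is a sum of independent Bernoulli variables with means $t_q/A$. Fix $t_1+t_2$ and the other $t_q$. Then $E[n_G\log n_G]$ is an affine function of $t_1t_2$. Its slope is $A^{-2}$ times an expected second difference of $n\log n$, and so is positive. If $t_1\ge t_2+2$, moving an element from limb 1 to limb 2 therefore lowers $c(G)$. The same holds for any two limbs. Finally, all evenly spread sets of size $m$ have the same cost. QED

List $V$ as $v_1,v_2,\dots,v_{AP}$, cycling through the limbs: $(1,1),\dots,(P,1),(1,2),\dots$. Every interval of this list is evenly spread. So $V$ can be cut into evenly spread classes of any prescribed sizes.

## 4 Blurred Limbs Are Never Optimal

Call a generator *confined* if it vanishes on the parts of all limbs but one. If NMF found the limbs, every generator would be confined.

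**Proposition 1.** *Let $1\le r<AP$. For every factorization with $r$ confined generators, some partition factorization with at most $r$ classes has strictly smaller $L$. If the parts have equal Euclidean norms, the same is true of $Q$.*

**Proof.** We may suppose $L$ finite. Discard generators with $h_j=0$, scale the others so that $\sum_vh_{jv}=1$, and let $h^*_v=\max_jh_{jv}$. Fix a pose, let $v$ be its element in limb $q$, and let $w$ be the sum of the coefficients of the generators confined to that limb. Then $y_{Sv}\le wh_v^*$, so the limb contributes at least $w-1-\log(wh^*_v)\ge-\log h_v^*$ to the bracket in (1).

Assign each $v$ to a generator attaining $h^*_v$, and suppose generator $j$ receives $g_j$ elements. Their values $h^*_v$ sum to at most 1, so by the arithmetic-geometric mean inequality

$$L\ \ge\ -\frac1A\sum_v\log h_v^*\ \ge\ \frac1A\sum_jg_j\log g_j. \tag{3}$$

Since $r<AP$, some $g_j\ge2$. There is thus a partition with the same class sizes in which some class meets two limbs. By (2) its loss is strictly below the right side of (3).

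Now let $\|\psi_v\|^2=\beta$ for all $v$. On the pixels of one limb, the second moment matrix of the images has $A$ eigenvalues equal to $\beta/A$. If $r_q$ generators are non-zero there, the Eckart–Young theorem [4] bounds the error on these pixels below by $\beta(A-r_q)/A$. Hence $Q\ge\beta(P-r/A)$. A partition factorization has

$$Q=\beta\Big(P-\sum_j\frac{E\,n_{G_j}^2}{|G_j|}\Big). \tag{4}$$

Here $En_G^2\ge En_G=|G|/A$, strictly if $G$ meets two limbs. So any partition into $r$ classes, one of which meets two limbs, does better. QED

For least squares and small $r$, the failure is complete.

**Proposition 2.** *Suppose the parts have equal Euclidean norms and $r\le A$. In every minimizer of $Q$, each generator has the same positive total intensity on all $P$ limbs.*

**Proof.** The second moment matrix of the images has the eigenvalue $\beta P/A$ once and $\beta/A$ with multiplicity $P(A-1)$. Its other eigenvalues vanish. By Eckart–Young, the least error of any approximation of rank at most $r$ is $\beta(P-(P+r-1)/A)$.

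Partition $\{1,\dots,A\}$ into sets $B_1,\dots,B_r$ and take $G_j=\{1,\dots,P\}\times B_j$. Then $n_{G_j}$ is binomial, and $En_{G_j}^2/|G_j|=(1+(P-1)|B_j|/A)/A$. By (4), this factorization attains the bound.

So for every minimizer, $WH$ is a best approximation of rank at most $r$. It has rank exactly $r$, and its rows lie in the span of the images, since otherwise projecting them would lower the error. The generators are therefore non-zero vectors in that span. Every vector in the span has equal total intensity on all limbs. QED

## 5 The Optimal Factorizations

We now allow arbitrary generators and arbitrary non-negative coefficients.

**Theorem 1.** *Let the library obey* **[D1]**-**[D2]**, *let $40P\le r<AP$, and put $g=\lfloor AP/r\rfloor$.*

*(a) Up to rescaling of the generators, the global minimizers of $L$ with $r$ generators are exactly the partition factorizations whose $r$ classes are evenly spread and have size $g$ or $g+1$.*

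*(b) Every partition factorization whose $r$ classes have size $g$ or $g+1$, evenly spread or not, is a local minimizer of $L$.*

The optimal value is given by (2). Reading off the class sizes gives:

**Corollary.** *Under the assumptions of Theorem 1, every global minimizer has the following properties, up to rescaling.*

- *Exactly $\max(0,2r-AP)$ generators are true parts. Every other generator mixes different limbs.*
- *If $r\ge A$, no generator contains two positions of the same limb.*
- *If $r\le A$, every generator contains every limb.*
- *If $r=A$, the generators are $A$ images from the library, no two sharing a part.*

If $P$ divides $r$, we can instead cut each limb into $r/P$ nearly equal groups of positions. By (b) these blurred limbs form a local minimizer. So a local algorithm may stop at a decomposition into limbs, although a better fit always exists.

Some lower bound on $r/P$ is needed in (a). Take $A=3$, $r=3P-1$ and $u=(1,1)$. The partitions in (a) merge a single pair and have $L=\frac49\log2>0.30$. Instead, delete the generator $\psi_u$ and replace each $\psi_{2,a}$ by $\frac34\psi_{2,a}+\frac14\psi_u$. When $(2,a)\in S$, give this generator coefficient 2 if $u\in S$ and 1 otherwise. Every image then has loss $\log\frac43<0.29$. As $P$ is arbitrary, 40 cannot be replaced by any number below 3.

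## 6 Proof of Theorem 1

We bound $L$ below by a sum of $r$ copies of a problem about a single generator. We solve that problem exactly, and then tune a parameter $T$ so that the bound is attained. The decoupling is modeled on Lagrangian relaxation in facility location [2].

Let $\rho(t)=t$ for $0\le t\le1$ and $\rho(t)=1+\log t$ for $t\ge1$. This function is concave and vanishes at 0, so it is subadditive. It also dominates $1+\log t$. For $z\in\mathbf R_+^P$ and $\eta\in\mathbf R_+^V$ define

$$F(z)=\max_{t\ge0}\Big[\sum_{q}\rho(tz_q)-t\Big],\qquad \Phi(\eta)=E\,F\big((\eta_v)_{v\in S}\big).$$

**Lemma 3.** *Let $T>0$. Scale a factorization so that each non-zero $h_j$ sums to 1, and put $\eta_j=Th_j$. Then*

$$L\ \ge\ P\log T-\sum_j\Phi(\eta_j).$$

**Proof.** We may drop the generators with $h_j=0$, as $\Phi(0)=0$. Then $\sum_vy_{Sv}=\sum_jW_{Sj}$, and

$$\log T+1+\log y_{Sv}\ \le\ \rho\Big(\sum_jW_{Sj}\eta_{jv}\Big)\ \le\ \sum_j\rho(W_{Sj}\eta_{jv}). \tag{5}$$

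Substituting in (1) gives

$$L\ \ge\ P\log T-\sum_jE\Big[\sum_{v\in S}\rho(W_{Sj}\eta_{jv})-W_{Sj}\Big]. \tag{6}$$

Each bracket is at most $F((\eta_{jv})_{v\in S})$. QED

We need three facts about $F$. The function maximized in its definition is concave in $t$, vanishes at 0, and has derivative $t^{-1}\sum_q\min(1,tz_q)-1$. The maximum is thus attained in $[0,P]$, so $F$ is continuous and non-decreasing, and

$$F(z)=\int_0^\infty\Big(\sum_q\min(1,tz_q)-t\Big)_+\frac{dt}t. \tag{7}$$

Next, single out one coordinate $x$, and let $z$ now stand for the others. If $x\ge1$, the derivative is non-negative for $t\le1$. The maximum is then attained at some $t\ge1$, where $\rho(tx)=\log x+\rho(t)$. Hence

$$F(x,z)=\log x+F(1,z)\qquad(x\ge1). \tag{8}$$

Last, suppose $\eta$ has support $G$ and all its non-zero entries exceed 1. For each pose, the derivative is positive for $t<n_G$ and negative for $t>n_G$. So $t=n_G$ is the *unique* maximizer, and

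$$\Phi(\eta)=\frac1A\sum_{v\in G}\log\eta_v+E\,[n_G\log n_G]. \tag{9}$$

To vary the entries of $\eta$ in limb $q$, we write

$$\Phi(\eta)=\frac1A\sum_{a=1}^AE\,F(\eta_{q,a},z), \tag{10}$$

where $z$ lists the entries of $\eta$ that a random pose selects in the other limbs.

The key estimate says that small entries contribute little.

**Lemma 4.** *Suppose $\sum_u\eta_u\le A/10$ and $\eta_v\le1$. Setting $\eta_v$ to zero lowers $\Phi$ by at most $\eta_v/(5A)$.*

**Proof.** Put $x=\eta_v$. By (10) we must show $E[F(x,z)-F(0,z)]\le x/5$. Let $Y_t=\sum_l\min(1,tz_l)$. This is a sum of independent variables with values in $[0,1]$, and $EY_t\le t/10$. By (7),

$$F(x,z)-F(0,z)=\int_0^\infty D_t(\min(1,tx))\,\frac{dt}t,\qquad D_t(s)=(Y_t+s-t)_+-(Y_t-t)_+ .$$

The function $D_t$ is convex and $D_t(0)=0$. For $t\le1$ this gives $D_t(tx)\le xD_t(t)\le xY_t$. For $t\ge1$ it gives $D_t(\min(1,tx))\le txD_t(1)\le tx(Y_t+1-t)_+$. Therefore

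$$E[F(x,z)-F(0,z)]\ \le\ x\Big(\frac1{10}+I\Big),\qquad I=\int_1^\infty E(Y_t+1-t)_+\,dt .$$

For an integer $i\ge1$, the quantity $(Y_t+1-i)_+$ is at most the $i$-th elementary symmetric function of the summands of $Y_t$. Indeed, the former is convex and the latter affine in each summand, and at points with coordinates 0 or 1 the claim reads $(n+1-i)_+\le\binom ni$. By independence,

$$E(Y_t+1-i)_+\le\frac{(t/10)^i}{i!}.$$

Let $\Lambda(s)=(1-|s|)_+$. For $t\ge1$, convexity gives $(Y_t+1-t)_+\le\sum_{i\ge1}\Lambda(t-i)(Y_t+1-i)_+$. So

$$I\ \le\ \sum_{i\ge1}\frac{10^{-i}}{i!}\int_1^\infty\Lambda(t-i)\,t^i\,dt .$$

The term $i=1$ equals $1/15$. For $i\ge2$ we use $t^i\le i^ie^{t-i}$, $\int\Lambda(s)e^s\,ds=e+e^{-1}-2<1.1$, and $i^i/i!\le2e^{i-2}$. These terms sum to at most $0.022/(1-e/10)<1/30$. Finally, $\frac1{10}+\frac1{15}+\frac1{30}=\frac15$. QED

Let $\Sigma_T=\{\eta\ge0:\sum_v\eta_v=T\}$, and let $\eta^G\in\Sigma_T$ be the vector equal to $T/|G|$ on $G$ and zero elsewhere. By (2) and (9),

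$$\Phi(\eta^G)=\frac{|G|}A\log T-c(G)\qquad(1\le|G|<T). \tag{11}$$

**Lemma 5.** *Let $2\le T\le A/10$.*

*(a) Every maximizer of $\Phi$ on $\Sigma_T$ has the form $\eta^G$ with $|G|<T$.*

*(b) If $1<T/|G|<4$, then $\eta^G$ is a local maximizer of $\Phi$ on $\Sigma_T$.*

**Proof.** We first describe a *transfer*. Suppose $0<\eta_v\le1<\eta_u\le4$. Set $\eta_v$ to zero, and then add its former value $x$ to $\eta_u$. By Lemma 4 the first step costs at most $x/(5A)$. By (8) and (10) the second gains

$$\frac1A\log\Big(1+\frac x{\eta_u}\Big)\ \ge\ \frac xA\log\frac54\ >\ \frac x{5A}.$$

So a transfer strictly increases $\Phi$.

Now let $\eta$ be a maximizer. *Some entry exceeds 1.* Otherwise, deleting the entries one at a time gives $\Phi(\eta)\le T/(5A)$. But if $|G|=\lfloor T/2\rfloor$, then $s=T/|G|$ lies in $[2,4]$, and (9) gives

$$\Phi(\eta^G)\ \ge\ \frac TA\,\frac{\log s}s\ \ge\ \frac TA\,\frac{\log2}2\ >\ \frac T{5A}.$$

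*No entry exceeds 4.* Suppose $\eta_u>4$. The same limb contains an entry $\eta_v\le T/A<1$. Replace both by their mean $s>\eta_u/2$. Since $F(\eta_v,z)\le F(1,z)$, formulas (8) and (10) show that $\Phi$ increases by at least $(2\log s-\log\eta_u)/A>0$, a contradiction.

Thus some entry lies in $(1,4]$. Since no transfer is possible, all non-zero entries exceed 1. By (9) and strict concavity of the logarithm they are equal. This proves (a).

For (b), take $\eta\in\Sigma_T$ close to $\eta^G$, and transfer its entries outside $G$, one at a time, to a fixed element of $G$. The entries on $G$ stay in $(1,4)$, so no step lowers $\Phi$. By (9), equalizing the entries on $G$ does not lower it either. QED

It remains to choose $T$ so that the best sizes in (11) are the ones we need.

**Lemma 6.** *Under the assumptions of Theorem 1, there is a $T$ with $g+1<T<4g\le A/10$ such that $\frac mA\log T-c_m$ is maximized over the integers $1\le m<T$ exactly at $m=g$ and $m=g+1$.*

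**Proof.** Put $\delta(n)=(n+1)\log(n+1)-n\log n$ and $\Delta_m=A(c_{m+1}-c_m)$. In the list of Section 3, the set $\{v_1,\dots,v_m\}$ has cost $c_m$. Let $N_m$ count its elements which belong to $S$ and lie outside the limb of $v_{m+1}$. Adding $v_{m+1}$ changes $n_G$ only when $v_{m+1}\in S$, and then from $N_m$ to $N_m+1$. This event has probability $1/A$ and is independent of $N_m$, so

$$\Delta_m=\delta(m)-E\,\delta(N_m).$$

We have $\delta(0)=0$, and $1/(n+1)\le\delta(n)-\delta(n-1)\le\log4$ for $n\ge1$.

Take $T=e^{\Delta_g}$. Note that $g\le AP/r\le A/40$. The number $e^{\delta(g)}=(g+1)^{g+1}/g^g$ lies between $2(g+1)$ and $4g$. Also

$$0<E\,\delta(N_g)\le\frac gA\log4<\log2,$$

where positivity holds because $v_g$ and $v_{g+1}$ lie in different limbs. This gives the stated bounds on $T$.

By shifting the list, $N_{m-1}$ has the law of $N_m$ with the contribution of $v_1$ omitted. That contribution is 1 with probability at most $1/A$, and 0 otherwise. So for $m\ge2$ with $m+1<T$,

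$$\Delta_m-\Delta_{m-1}\ \ge\ \frac1{m+1}-\frac{\log4}A\ >\ 0 .$$

The increment of $\frac mA\log T-c_m$ from $m$ to $m+1$ is $(\Delta_g-\Delta_m)/A$. In the stated range it is positive for $m<g$, zero at $m=g$, and negative for $m>g$. QED

We can now prove Theorem 1. Fix $T$ as in Lemma 6, and let $M>0$ be the maximum of $\Phi$ on $\Sigma_T$. By (11) and Lemmas 2, 5 and 6, the maximizers are exactly the $\eta^G$ with $G$ evenly spread and of size $g$ or $g+1$. By Lemma 3, every factorization with $r$ generators has

$$L\ \ge\ P\log T-rM. \tag{12}$$

Consider a partition into $r$ classes of size $g$ or $g+1$. The sizes sum to $AP$, so (2) and (11) give

$$L=P\log T-\sum_j\Phi(\eta^{G_j}). \tag{13}$$

If the classes are evenly spread, this attains (12). Such partitions exist by Section 3.

Conversely, suppose a factorization attains (12), and scale it as in Lemma 3. Every $\eta_j$ must be a maximizer, say $\eta_j=\eta^{G_j}$. Every bracket in (6) must attain its maximum, which forces $W_{Sj}=n_{G_j}(S)$. The sets $G_j$ cover $V$, because $L$ is finite. They are disjoint: if $v\in S$ lay in two of them, two terms of the inner sum in (5) would exceed 1, and the second inequality there would be strict. Finally, equality in Lemma 1 forces $H_j=|G_j|^{-1}\sum_{v\in G_j}\psi_v$. This proves (a).

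For (b), take a factorization close to that of a partition with class sizes $g$ or $g+1$. Its vectors $\eta_j$ are close to the $\eta^{G_j}$, and $1<T/|G_j|<4$. Lemma 5(b) gives $\Phi(\eta_j)\le\Phi(\eta^{G_j})$. By Lemma 3 and (13), its loss is at least that of the partition. QED

## 7 The Swimmer and Its Torso

The `Swimmer` also has a torso: a fixed image $\psi_0$, disjoint from the parts, which is added to every $\mathbf x^S$. Ignoring its pixels can only lower $L$ and $Q$. On the other hand, the coefficients of a partition factorization always sum to $P$, so adding $\psi_0/P$ to each generator reproduces the torso exactly. Hence Proposition 1 remains true with a torso, and Proposition 2 and Theorem 1(a) still describe the minimizers on the limb pixels.

Donoho and Stodden saw ghosts of the torso in their computed generators. When $40P\le r\le A$, we can say exactly what the ghosts are at a global minimum of $L$. Let $\tau_j$ be the restriction of generator $j$ to the torso, with the scaling of Section 3, and let $j(v)$ be the class of $v$. The torso must be fitted exactly, so $\sum_{v\in S}\tau_{j(v)}=\psi_0$ for every pose. Moving one limb shows that $\tau_{j(v)}$ is constant on that limb. Every class meets every limb, so every generator carries the same ghost $\psi_0/P$.

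The original `Swimmer` has $A=P=4$, and we take its sixteen equally sized limb positions to be disjoint. It is too small for Theorem 1, but Proposition 1 applies for every $r\le15$ and Proposition 2 for $r\le4$. For example, at $r=8$, inequality (3) shows that confined generators have $L\ge4\log2$. Pairing positions of different limbs gives $L=3\log2$ by (2).

We have not determined the KL optimum for $r<40P$. Nor do our results cover overlapping parts, where the resemblance between neighboring positions of a limb may work in favor of blurring.
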